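# MINIMAX OPTIMAL ONLINE MATROID OPTIMIZATION WITH APPROXIMATE DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a matroid bandit, a learner repeatedly plays a basis of $K$ out of $L$ arms and observes one user's rewards for those arms. The private algorithms of Chandak, Hu and Hegde release a noisy mean for every arm and then choose a basis greedily. We ask how much a private learner has to disclose about the arms that it rejects. We answer by determining the minimax regret under $(\varepsilon,\delta)$-differential privacy, up to logarithmic factors, for every horizon $n$, every $\varepsilon\le 1$ and every matroid with two disjoint bases. Our polynomial-time algorithm, DPSV-MAT, measures arms more accurately than it reports them, and on short horizons it reports no upper confidence bounds at all. A matching lower bound shows that this trade-off is optimal. The minimax regret is not the non-private regret plus a fixed privacy cost: it has phases of order $n^{2/3}$ and $n^{1/4}$. Under strong privacy it also has a plateau at $LK^{1/3}/\varepsilon$, below the $L\sqrt K/\varepsilon$ given by advanced composition.

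## 1 INTRODUCTION

We study stochastic matroid bandits (Kveton et al., 2014) under differential privacy. In each of $n$ rounds, a learner plays a basis of a rank-$K$ matroid on $L$ base arms and collects the random weights of the played arms. In movie recommendation, the arms are movies, the matroid enforces diversity, and the weights in a round are the ratings of one user.

Chandak et al. (2023) gave two private algorithms for this problem, `DPUCB-MAT` and `DPTS-MAT`. Both divide a user's privacy budget among the $K$ played arms, compute a private mean for every arm, and treat the choice of a basis as post-processing. They therefore pay for the right to publish $L$ accurate numbers, although a recommendation names only $K$ movies.

*How much must a private learner disclose about the arms that it rejects?* There is a reason to disclose little, since finding a few winners privately is cheaper than estimating every mean. There is also a reason to disclose a lot. Recommendations are visible, so a learner that stops exploring a bad movie has revealed that the movie is bad. To keep that secret, it must go on recommending the movie.

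We find the best compromise. As an example, let $\varepsilon=1$ and $L\ge K^2$, and let $T=Kn/L\ge1$ be the average number of plays per arm. The minimax regret is then

$$\tilde\Theta\Big(L\cdot\min\big\{T^{2/3},\ (KT)^{1/4}+\sqrt T\big\}\Big),$$

compared with $\tilde\Theta(L\sqrt T)$ without privacy. The first branch is attained by reporting no estimates for rejected arms, and the second by reporting deliberately coarse ones.

Our contributions are as follows.

1. We propose `DPSV-MAT`, a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm for any matroid (Theorems 1 and 2). Its fine measurements consume privacy budget only in proportion to a cap on how often they improve the current basis.
2. We prove a lower bound for all private algorithms (Theorem 3). It holds with independent Bernoulli weights and loses no logarithmic factors.
3. The two bounds determine the minimax regret of each matroid with two disjoint bases, up to logarithmic factors (Corollary 1). The matroid enters only through one sequence of packing numbers.

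## 2 DIFFERENTIALLY PRIVATE MATROID BANDITS

### 2.1 Matroid Bandits

Let $M=(E,\mathcal I)$ be a matroid with $|E|=L$, rank function $\mathrm{rk}$ and rank $K\ge 1$. Loops can never be played, so we assume there are none. For $x\in\mathbb R^E$, write $x(A)=\sum_{e\in A}x(e)$.

The procedure $\mathrm{Greedy}(x)$ scans the arms by decreasing $x$, breaking ties in a fixed order. It keeps an arm exactly when the arms scanned earlier do not span it. The result is a maximum weight basis, whose weight we denote by $g(x)$. For $x\ge0$,

$$g(x)=\int_0^\infty \mathrm{rk}\{e:x(e)\ge\theta\}\,d\theta,\qquad x(A)=\int_0^\infty|\{e\in A:x(e)\ge\theta\}|\,d\theta. \tag{1}$$

The weight vectors $w_1,\dots,w_n\in[0,1]^E$ are i.i.d. with unknown mean $\bar w$. Coordinates within a round may be dependent. In round $t$ the learner, who knows $n$, plays a basis $A^t$ and observes $w_t(e)$ for $e\in A^t$. With $A^*=\mathrm{Greedy}(\bar w)$, the regret is

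$$R_n=\sum_{t=1}^n\mathbb E\big[\bar w(A^*)-\bar w(A^t)\big].$$

For $d\ge1$, the *packing number* $K_d$ is the largest $k$ for which $M$ has $d$ disjoint independent sets of size $k$ with the same span. Thus $K=K_1\ge K_2\ge\cdots$, and $K_2=K$ exactly when $M$ has two disjoint bases.

### 2.2 Differential Privacy

Two weight sequences are *neighbours* if they differ in at most one round. Throughout, $0<\varepsilon\le1$.

**Definition 1.** An algorithm $\mathcal B$ is $(\varepsilon,\delta)$-DP if, for all neighbours $\mathbf W,\mathbf W'$ and every set $\mathcal D$ of sequences of bases,

$$\mathbb P\{\mathcal B(\mathbf W)\in\mathcal D\}\le \exp(\varepsilon)\,\mathbb P\{\mathcal B(\mathbf W')\in\mathcal D\}+\delta .$$

When $\delta=0$ we say $\varepsilon$-DP. The *minimax regret* $R_n^*(M)$ is the infimum, over $(\varepsilon,\delta)$-DP algorithms, of the supremum of $R_n$ over weight distributions. The notation $\tilde O,\tilde\Theta$ hides powers of $\ln(2Ln/\delta)$.

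**Fact 1** (Dwork & Roth, 2014, Theorems 3.6 and 3.23). Consider statistics $q$ that change by at most $1/m$ between neighbours.

(a) Releasing $q+\mathrm{Lap}(1/(\alpha m))$ is $\alpha$-DP.

(b) Draw $\zeta\sim\mathrm{Lap}(2/(\alpha m))$. Answer each adaptively chosen question "is $q\ge\theta$?" with *yes* exactly when $q+\mathrm{Lap}(4/(\alpha m))\ge\theta+\zeta$, and stop after the first yes. This *sparse vector* mechanism is $\alpha$-DP.

**Fact 2** (Bun & Steinke, 2016). Suppose the $j$th mechanism in an adaptive composition is $\alpha_j$-DP, and let $\rho=\frac12\sum_j\alpha_j^2$. Then the composition is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

## 3 RELATED WORKS

Kveton et al. (2014) introduced matroid bandits and obtained worst-case regret $\tilde O(\sqrt{KLn})$. The idea of exploring a few arms at a time inside a trusted basis appears in Katariya et al. (2019) and in recent leader-based and local search methods (arXiv:2512.00605; Benadè et al., 2026). These works do not consider privacy.

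For $\varepsilon$-DP multi-armed bandits, which are the case $K=1$, privacy has an additive cost of order $L/\varepsilon$ up to logarithms (Sajed & Sheffet, 2019; Hu et al., 2021; Azize & Basu, 2022). Azize et al. (2025) found the exact asymptotic constant for Bernoulli arms. From this line of work we take the practice of using each batch of observations once. A term of order $L^{1/3}n^{2/3}$ has also appeared for multi-armed bandits under a different notion, joint differential privacy (arXiv:2612.44592).

Chen et al. (2020) studied private semi-bandits over general action sets. The closest work is Chandak et al. (2023), whose bounds for matroids have privacy term $\tilde O(LK/\varepsilon)$. Under $(\varepsilon,\delta)$-DP, Fact 2 raises their per-arm budget from $\varepsilon/K$ to about $\varepsilon/\sqrt K$. We use this routine improvement as our baseline. We know of no published minimax lower bound that captures the effect of the rank on private matroid bandits.

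Several of our tools are borrowed. Bounding the number of sparse vector updates by a potential follows Hardt & Rothblum (2010), and private local search goes back to Gupta et al. (2010). Our classes of arms come from the principal partition of a matroid (see Fujishige, 2009). Our lower bound adapts fingerprinting (Bun et al., 2014; Steinke & Ullman, 2017), in the score form of Cai et al. (2023), to adaptively collected data.

**Table 1:** Worst-case regret over matroids with $L\ge2K$. The first two rows are gap-free forms of gap-dependent bounds, and $\Psi$ is defined in (2).

| Result | Privacy | Regret |
|---|---|---|
| `DPUCB-MAT` (Chandak et al., 2023) | $\varepsilon$ | $\tilde O(\sqrt{KLn}+LK/\varepsilon)$ |
| `DPUCB-MAT` with Fact 2 | $(\varepsilon,\delta)$ | $\tilde O(\sqrt{KLn}+L\sqrt K/\varepsilon)$ |
| `DPSV-MAT` (Theorem 2) | $(\varepsilon,\delta)$ | $\tilde O(\Psi(K,L))$ |
| Every algorithm (Theorem 3) | $(\varepsilon,\delta)$ | $\Omega(\Psi(K,L))$ |

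## 4 ALGORITHM AND ANALYSIS

We first define the rate. Set $\Psi(0,0)=0$, and for $1\le k\le\ell$ let

$$\begin{aligned}
\Psi_{\rm sil}(k,\ell)&=\max\Big\{\ell^{1/3}(kn)^{2/3},\ \sqrt{k\ell n/\varepsilon},\ \frac{k(\ell n)^{1/3}}{\varepsilon^{2/3}}\Big\},\\
\Psi_{\rm open}(k,\ell)&=\max\Big\{\sqrt{k\ell n},\ \frac{k^{1/2}\ell^{3/4}n^{1/4}}{\varepsilon^{1/2}},\ \frac{k^{1/3}\ell}{\varepsilon},\ \frac{(k\ell)^{3/4}}{\varepsilon}\Big\},\\
\Psi(k,\ell)&=\min\{kn,\ \Psi_{\rm sil}(k,\ell),\ \Psi_{\rm open}(k,\ell)\}.
\end{aligned}\tag{2}$$

These terms all come from one trade-off. Suppose the learner aims for regret $R$ and reports arms $r$ times less accurately than it measures them. Coarse reports make exploration wasteful, and the largest affordable ratio turns out to be

$$\bar r(R)=\min\Big\{\frac{R^2}{k\ell n},\ \frac{\varepsilon R}{\ell},\ \frac{\varepsilon^2R^2}{k^2\ell}\Big\}. \tag{3}$$

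On the other hand, reports are cheap enough only when $r\ge k\ell^2/(\varepsilon R)^2$. They become unnecessary when $r\ge kn/R$. Solving each inequality for $R$ gives

$$R\ge\Psi_{\rm sil}\iff\bar r(R)\ge\frac{kn}{R},\qquad R\ge\Psi_{\rm open}\iff\bar r(R)\ge\max\Big\{1,\frac{k\ell^2}{(\varepsilon R)^2}\Big\}. \tag{4}$$

The right side of the second equivalence also requires $R\ge\ell/\varepsilon$ and $R\ge k\sqrt\ell/\varepsilon$. Both follow from $R\ge\Psi_{\rm open}$ because $1\le k\le\ell$.

### 4.1 Differentially Private Sparse Vector for Matroid Bandits

**Classes.** Let $S_d$ be the largest set such that $M$ restricted to $S_d$ has $d$ disjoint bases. The nonempty sets $E_i=S_{2^i}\setminus S_{2^{i+1}}$, for $0\le i\le\log_2L$, partition $E$ into *classes*. Put $k_i=K_{2^i}$ and $\ell_i=2^ik_i$. Lemma 2 in Appendix A shows that the classes are well defined, with

$$\mathrm{rk}(E_i)\le k_i,\qquad |E_i|\le2\ell_i .$$

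The target regret is $R=\max_{d\ge1}\Psi(K_d,dK_d)$, which is at least 1.

- If $R\ge\Psi_{\rm open}(k_i,\ell_i)$, class $i$ is *open* and has ratio $r_i=\max\{1,k_i\ell_i^2/(\varepsilon R)^2\}$.
- Otherwise it is *silent* and has ratio $r_i=\max\{1,k_in/R\}$.

**State.** Each arm has a lower bound $v(e)$, an upper bound $U(e)$ and a width $h(e)\in\{1,\frac12,\frac14,\dots\}$. Its *entry threshold* is

$$\tau_v(e)=\max\big\{\theta: e\in\mathrm{span}\{f:v(f)\ge\theta\}\big\}\ \ge v(e).$$

This is the value that $v(e)$ must exceed to improve $\mathrm{Greedy}(v)$. For $e\in E_i$, the algorithm aims to maintain

$$v(e)\le\bar w(e)\le\tau_v(e)+h(e),\qquad \bar w(e)\le U(e)\le\bar w(e)+2r_ih(e). \tag{5}$$

The first condition certifies, to accuracy $h(e)$, that $e$ cannot improve the current basis. It does not say how bad $e$ is. The second condition does, but only coarsely.

A *bucket* $b$ is the set of arms with a given class and a given width $h_b$. For $X\subseteq E$, let $x_X$ equal $\max\{U,v\}$ on $X$ and $v$ elsewhere. This vector is optimistic about $X$ and pessimistic about all other arms.

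**Parameters.** Let $\delta\in(0,1)$ and $C=2016$, and set

$$\Lambda=\ln(2Ln),\quad Q=\lceil\log_2(2Ln)\rceil^2,\quad \varepsilon_1=\frac{\varepsilon}{3\sqrt{\ln(3/\delta)}},\quad s_i=\Big\lceil\frac{k_i}{r_i}\Big\rceil,\quad c_i=\Big\lceil\frac{Qk_is_i}{\ell_i}\Big\rceil,$$

$$m_{i,h}=\Big\lceil C\Lambda\Big(\frac1{h^2}+\frac{\sqrt{c_i}}{\varepsilon_1h}+\mathbb 1\{i\text{ open}\}\frac{\sqrt{s_i}}{\varepsilon_1r_ih}\Big)\Big\rceil .$$

---

**Algorithm 1** `DPSV-MAT`

Set $v(e)\leftarrow0$, $U(e)\leftarrow1$ and $h(e)\leftarrow1$ for all $e$. Repeat the following *stage* until round $n$.

1. For each nonempty bucket $b$, compute $I_b=b\cap\mathrm{Greedy}(x_b)$.
2. Choose $b$ maximizing $h_b|I_b|$. Let $i$ be its class and let $h=h_b$.
3. If $h|I_b|\le R/n$, play $\mathrm{Greedy}(v)$ in all remaining rounds and stop.
4. Let $X$ consist of the first $\lceil|I_b|/r_i\rceil$ arms of $I_b$.
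5. Play $\mathrm{Greedy}(x_X)$ for $m=m_{i,h}$ rounds. For $e\in X$, let $\hat w(e)$ be the mean of these $m$ observations.
6. Set $D\leftarrow\varnothing$. While $D\ne X$ and this stage has produced fewer than $c_i$ yes answers:
   - Take the first $e\in X\setminus D$ and ask "is $\hat w(e)\ge\tau_v(e)+3h/8$?".
   - If yes, set $v(e)\leftarrow\tau_v(e)+h/4$. If no, add $e$ to $D$.
7. For each $e\in D$, set $h(e)\leftarrow h/2$. If class $i$ is open, also set $U(e)\leftarrow\hat w(e)+\mathrm{Lap}\big(\sqrt{s_i}/(\varepsilon_1m)\big)+r_ih/2$.

The questions in Step 6 are answered by Fact 1(b) with $\alpha=\varepsilon_1/\sqrt{c_i}$. That mechanism is restarted in each stage and after each yes.

---

The basis played in Step 5 contains $X$, by Lemma 1(c) below. Since $I_b$ is independent, every stage that reaches Step 4 satisfies

$$|I_b|\le k_i,\qquad |X|\le s_i,\qquad h>\frac{R}{k_in}. \tag{6}$$

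Hence all widths exceed $1/(2Kn)$, and at most $Q$ pairs $(i,h)$ ever occur. Given an independence oracle, the algorithm runs in polynomial time.

**Theorem 1.** Algorithm 1 is $(\varepsilon,\delta)$-DP.

*Proof.* The data affect the state only through the answers in Step 6 and the values released in Step 7. Consider neighbours that differ in round $t$. Everything released before the stage containing $t$ has the same law under both inputs, and it determines that stage's rounds and parameters. Condition on it.

If the stage never reaches Step 6, then $w_t$ is unused. Otherwise each $\hat w(e)$ changes by at most $1/m$. The stage runs at most $c_i$ sparse vector mechanisms, each $(\varepsilon_1/\sqrt{c_i})$-DP. It then makes at most $s_i$ Laplace releases, each $(\varepsilon_1/\sqrt{s_i})$-DP. After padding with trivial mechanisms, Fact 2 applies with $\rho=\varepsilon_1^2$, and

$$\rho+2\sqrt{\rho\ln(1/\delta)}\le\varepsilon^2/9+2\varepsilon/3\le\varepsilon .$$

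Later stages use only these releases and unchanged data, so they are post-processing. □

**Theorem 2.** On every matroid and for every weight distribution, Algorithm 1 has regret

$$R_n\le O\Big(\ln^6(2Ln)\sqrt{\ln(3/\delta)}\Big)\cdot\max_{d\ge1}\Psi(K_d,dK_d).$$

**Discussion.** The ratio $r_i$ has two effects on the cost of reporting. The reports need to be only $1/r_i$ as precise, and each user contributes to about $k_i/r_i$ of them instead of $k_i$. The remaining slots are filled using $v$. This is cheap because $v$ is updated at full accuracy.

Every term of $\Psi_{\rm open}(K,L)$ is at most $\max\{\sqrt{KLn},L\sqrt K/\varepsilon\}$. So, up to logarithms, Theorem 2 is never worse than the baseline in Table 1. Section 5 shows that it can be better by a factor of $K^{1/4}$.

### 4.2 A Matching Lower Bound

**Theorem 3.** There is an absolute constant $c_0>0$ such that, for every matroid and all $0\le\delta\le1/(100n)$,

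$$R_n^*(M)\ge c_0\max_{d\ge2}\Psi(K_d,dK_d).$$

This holds even when all weights are independent Bernoulli variables.

**Corollary 1.** Let $0<\delta\le1/(100n)$. If $M$ has two disjoint bases, then

$$R_n^*(M)=\tilde\Theta\Big(\max_{d\ge2}\Psi(K_d,dK_d)\Big).$$

For $L\ge2K$, the largest minimax regret among matroids of size $L$ and rank $K$ is $\tilde\Theta(\Psi(K,L))$.

*Proof.* The function $\Psi$ is nondecreasing in both arguments, and $\Psi(k,2\ell)\le2\Psi(k,\ell)$. If $K_2=K$, the term $d=1$ in Theorem 2 is therefore at most the term $d=2$. For the second claim, every matroid has $K_d\le K$ and $dK_d\le L$. The uniform matroid has $K_d=K$ for $d=\lfloor L/K\rfloor$, and then $dK_d\ge L/2$. □

**Discussion.** The proof of Theorem 3, in Appendix B, follows one function: the probability that an arm with mean $\theta$ is played more than $N$ times. Low regret forces this function to rise between the worst arms and the best ones. If it rises among the many mediocre arms, the action sequence classifies a constant fraction of all arms, which privacy rules out. If it rises among the few good arms, those arms have been recognized from $N$ observations each, which is too few.

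### 4.3 Regret Decomposition

We charge the regret of each round to the arms being measured in that round. The following properties of matroids make this possible.

**Lemma 1.** Let $v\ge0$ and $X\subseteq E$.

(a) The vector $\tau_v$ is nondecreasing in $v$, and $\tau_v(A)\le g(v)$ for every basis $A$.

(b) For $a>0$, raising $v(e)$ to $\tau_v(e)+a$ increases $g(v)$ by exactly $a$.

(c) If $x'=x$ on $X$ and $x'\le x$ elsewhere, then $X\cap\mathrm{Greedy}(x)\subseteq\mathrm{Greedy}(x')$.

(d) If $x'\ge x$ on $X$ and $x'\le x$ elsewhere, then $|X\cap\mathrm{Greedy}(x)|\le|X\cap\mathrm{Greedy}(x')|$.

*Proof.* We have $\{\tau_v\ge\theta\}=\mathrm{span}\{v\ge\theta\}$, so (a) follows from (1). In (b), the rank of $\{v\ge\theta\}$ increases by one exactly for $\theta\in(\tau_v(e),\tau_v(e)+a]$. In (c), the set of arms scanned before a given arm of $X$ can only shrink.

For (d), let $y$ equal $x$ on $X$ and $x'$ elsewhere. By (c), $X\cap\mathrm{Greedy}(x)\subseteq\mathrm{Greedy}(y)$. By (c) applied to $E\setminus X$, we have $\mathrm{Greedy}(x')\setminus X\subseteq\mathrm{Greedy}(y)$. All bases have size $K$, so $|X\cap\mathrm{Greedy}(y)|\le|X\cap\mathrm{Greedy}(x')|$. □

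Suppose that (5) holds throughout the run. The *deficit* $\Phi=\bar w(A^*)-g(v)$ is then nonnegative and nonincreasing. For any bucket $b'$, the vector $x_{b'}$ is at least $\bar w$ on $b'$ and at most $\bar w$ elsewhere. Lemma 1(d) thus gives $|A^*\cap b'|\le|I_{b'}|$. Using (5), Lemma 1(a) and the choice of $b$ in Step 2,

$$\Phi\le\sum_{a\in A^*}h(a)=\sum_{b'}h_{b'}|A^*\cap b'|\le\sum_{b'}h_{b'}|I_{b'}|\le Qh|I_b|. \tag{7}$$

If the algorithm stops in Step 3, each remaining round costs at most $\Phi\le QR/n$. Otherwise it plays $A=\mathrm{Greedy}(x_X)$. Since $x_X\ge v$, condition (5) gives

$$\bar w(A)\ge x_X(A)-2r_ih|X|\ge g(v)-2r_ih|X|.$$

As $|I_b|\le r_i|X|$, each round of the stage costs at most $\Phi+2r_ih|X|\le3Qr_ih|X|$. Let $P_{i,h}$ be the sum of $|X|$ over all stages with class $i$ and width $h$. We obtain

$$\sum_{t=1}^n\big(\bar w(A^*)-\bar w(A^t)\big)\le QR+3Q\sum_{(i,h)}r_i\,h\,m_{i,h}\,P_{i,h}. \tag{8}$$

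Appendix A verifies (5) and bounds the sum.

## 5 EXAMPLES

### 5.1 Large Catalogues

Take the uniform matroid with $L\ge K^2$, and let $T=Kn/L$. Table 2 evaluates (2) in two privacy regimes. Up to constants, it also covers spanning trees of the complete graph on $K+1\ge4$ vertices, which has $\lfloor(K+1)/2\rfloor$ disjoint spanning trees.

**Table 2:** Minimax regret divided by $L$, up to logarithmic factors.

| Privacy | Range of $T$ | $R_n^*/L$ |
|---|---|---|
| $\varepsilon=1$ | $1\le T\le K^{3/5}$ | $T^{2/3}$ |
| | $K^{3/5}\le T\le K$ | $(KT)^{1/4}$ |
| | $T\ge K$ | $\sqrt T$ |
| $\varepsilon\le K^{-1/3}$ | $T\le1/\varepsilon$ | $T$ |
| | $1/\varepsilon\le T\le K^{2/3}/\varepsilon$ | $\sqrt{T/\varepsilon}$ |
| | $K^{2/3}/\varepsilon\le T\le K^{1/3}/\varepsilon^2$ | $K^{1/3}/\varepsilon$ |
| | $K^{1/3}/\varepsilon^2\le T\le K/\varepsilon^2$ | $(KT)^{1/4}/\sqrt\varepsilon$ |
| | $T\ge K/\varepsilon^2$ | $\sqrt T$ |

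No formula $\min\{Kn,\sqrt{KLn}+H\}$ with $H$ independent of $n$ describes this regret. For $\varepsilon=1$, the point $T=K^{3/5}$ would force $H=\tilde\Theta(LK^{2/5})$. The formula would then predict $LK^{2/5}$ at $T=K^{2/5}$, where the true value is $\tilde\Theta(LK^{4/15})$.

For $\varepsilon\le K^{-1/3}$ and $T=\sqrt K/\varepsilon$, the baseline of Table 1 is no better than the trivial bound $Kn$. The minimax regret is smaller by a factor of $K^{1/4}$, up to logarithms.

### 5.2 Unbalanced Catalogues

Suppose one movie must be chosen from each of $K$ genres. Let $K-1$ genres have two movies each, and let the last genre hold the rest of the $L\ge4K$ movies. Then $K_2=K$, and $K_d=1$ for $3\le d\le L-2K+2$. Corollary 1 gives

$$R_n^*(M)=\tilde\Theta\Big(\min\{Kn,\ K\sqrt n+K^{3/2}/\varepsilon\}+\min\{n,\ \sqrt{Ln}+L/\varepsilon\}\Big).$$

Here no power of $K$ multiplies $L/\varepsilon$, so the size and rank of a matroid do not determine its privacy cost.

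## 6 CONCLUSIONS AND FUTURE DIRECTIONS

An optimal private learner can measure its rejected arms more accurately than it reports them. Choosing the ratio between the two accuracies gives the minimax regret at every horizon.

Three questions remain. First, we have not optimized the logarithmic factors or constants in Theorem 2. Second, for matroids without two disjoint bases, our bounds may also differ by the term $\Psi(K,K)\le K\sqrt n+K^{3/2}/\varepsilon$. Third, Theorem 3 covers $\delta=0$ but Theorem 2 does not, so we make no claim of tightness under pure differential privacy.

## REFERENCES

A. Azize and D. Basu. When privacy meets partial information: A refined analysis of differentially private bandits. *NeurIPS*, 2022.

A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, and D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613, 2025.

G. Benadè, R. Das, and T. Lavastida. Offline local search for online stochastic bandits. arXiv:2604.09423, 2026.

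M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv preprint, 2023.

K. Chandak, B. Hu, and N. Hegde. Differentially private algorithms for efficient online matroid optimization. *CoLLAs*, 2023.

X. Chen, K. Zheng, Z. Zhou, Y. Yang, W. Chen, and L. Wang. (Locally) differentially private combinatorial semi-bandits. *ICML*, 2020.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *Journal of Research of the National Bureau of Standards*, 69B, 1965.

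S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*, 2009.

A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

B. Hu, Z. Huang, and N. Mehta. Optimal algorithms for private online learning in a stochastic environment. arXiv:2102.07929, 2021.

S. Katariya, B. Kveton, Z. Wen, and V. Potluru. Conservative exploration using interleaving. *AISTATS*, 2019.

B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, and B. Eriksson. Matroid bandits: Fast combinatorial optimization with learning. *UAI*, 2014.

T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. *ICML*, 2019.

T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.

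*Efficiently challenging the leader in matroid bandit leveraging unimodality.* arXiv:2512.00605.

*The price of joint differential privacy in bandits.* arXiv:2612.44592.

# APPENDICES

## A REGRET ANALYSIS OF ALGORITHM 1

*Proof of Theorem 2.*

**The good event.** Call a run *good* if the following hold in every stage that reaches Step 6.

- Each $|\hat w(e)-\bar w(e)|$, for $e\in X$, is at most $h/24$.
- Each Laplace variable in Step 6 has absolute value at most $h/24$.
- Each Laplace variable in Step 7 has absolute value at most $r_ih/4$.

Given the past, a stage uses $m_{i,h}$ fresh i.i.d. observations. By Hoeffding's inequality and the Laplace tail bound, each requirement fails with probability at most $2\exp(-C\Lambda/288)=2(2Ln)^{-7}$. There are at most $n$ stages, each with at most $3s_i+2c_i\le5QK$ requirements. Since $Q\le(2Ln)^2$, a run fails to be good with probability at most $1/(Kn)$. Such runs add at most 1 to the regret. From now on, consider a good run.

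**Condition (5).** It holds initially. Every comparison in Step 6 has total error at most $h/8$.

- A yes implies $\bar w(e)\ge\tau_v(e)+h/4$, so the new $v(e)$ is a valid lower bound.
- A no implies $\bar w(e)\le\tau_v(e)+h/2$, which justifies halving the width. By Lemma 1(a), later increases of $v$ preserve this inequality.

In an open class, the noisy mean in Step 7 has error at most $r_ih/2$. Hence $\bar w(e)\le U(e)\le\bar w(e)+r_ih$, as required for the new width $h/2$. In a silent class, $U(e)=1$ throughout. This suffices because (6) gives $r_ih>1$ whenever a width $h$ is halved.

**Bounding $P_{i,h}$.** Fix a pair $(i,h)$ for which some stage reaches Step 4. At the start of the first such stage, (6) and (7) give $\Phi\le Qhk_i$. By Lemma 1(b), each yes at width $h$ lowers $\Phi$ by $h/4$. The deficit never increases and stays nonnegative, so the stages of $(i,h)$ produce at most $4Qk_i$ yes answers in total.

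At most $4Qk_i/c_i$ of these stages therefore reach the cap $c_i$. Together they contribute at most $4Qk_is_i/c_i\le4\ell_i$ to $P_{i,h}$. Every other stage either moves all of $X$ to a smaller width or is cut off by the horizon. The sets $X$ of these other stages are thus disjoint subsets of $E_i$. It follows that

$$P_{i,h}\le4\ell_i+|E_i|\le6\ell_i .$$

**Bounding the sum.** We drop the subscript $i$. By (6), $R<kn$. Since $R\ge\Psi(k,\ell)$, the class is either open, or silent with $R\ge\Psi_{\rm sil}(k,\ell)$. In both cases (4) gives $1\le r\le\bar r(R)$. By (3) and (6),

$$\frac{r\ell}{h}\le\frac{rk\ell n}{R}\le R,\qquad \frac{r\ell}{\varepsilon}\le R,\qquad\frac{k\sqrt{r\ell}}{\varepsilon}\le R .$$

We also have $s\le1+k/r$ and $k\le\ell$, so $c\le2Q(1+k^2/(r\ell))$. Therefore

$$\frac{r\ell\sqrt c}{\varepsilon}\le\sqrt{2Q}\cdot\frac{r\ell+k\sqrt{r\ell}}{\varepsilon}\le2\sqrt{2Q}\,R .$$

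If the class is open, then $r\ge k\ell^2/(\varepsilon R)^2$, and so

$$\frac{\ell\sqrt s}{\varepsilon}\le\frac\ell\varepsilon+\frac{\ell\sqrt{k/r}}{\varepsilon}\le2R .$$

Substituting these bounds into the definition of $m_{i,h}$ gives

$$r\,h\,m_{i,h}\,P_{i,h}=O\big(\Lambda\sqrt{Q\ln(3/\delta)}\,R\big).$$

There are at most $Q$ pairs $(i,h)$, so (8) yields $R_n=O\big(Q^{5/2}\Lambda\sqrt{\ln(3/\delta)}\,R\big)$. Finally, $Q=O(\Lambda^2)$. □

**Lemma 2.** For each $d\ge1$, there is a set $S_d$ whose restriction has $d$ disjoint bases and which contains every other such set. It has rank $K_d$ and can be computed in polynomial time. Every $X$ disjoint from $S_d$ satisfies $|X|\le d\,\mathrm{rk}(X)$. Moreover, $E=S_1\supseteq S_2\supseteq\cdots$, and $S_d=\varnothing$ for $d>L$.

*Proof.* The function $\phi(S)=|S|-d\,\mathrm{rk}(S)$ is supermodular. It therefore has a largest maximizer $S_d$, which submodular minimization finds in polynomial time.

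By Edmonds (1965), the restriction to $S$ has $d$ disjoint bases if and only if $\phi(Y)\le\phi(S)$ for all $Y\subseteq S$. This holds for $S_d$. If it holds for $S$, then

$$\phi(S\cup S_d)\ge\phi(S_d)+\phi(S)-\phi(S\cap S_d)\ge\phi(S_d),$$

so $S\subseteq S_d$. This gives $\mathrm{rk}(S_d)=K_d$ and the nesting. As there are no loops, a nonempty $S_d$ has at least $d$ elements.

Finally, if $X$ is disjoint from $S_d$, then $\phi(S_d)\ge\phi(S_d\cup X)\ge\phi(S_d)+\phi(X)$. Hence $\phi(X)\le0$. □

## B PROOF OF THE LOWER BOUND

*Proof of Theorem 3.* Fix an $(\varepsilon,\delta)$-DP algorithm and $d\ge2$ with $k=K_d\ge1$. Let $S$ be the union of $d$ disjoint independent sets of size $k$ with the same span. Then $S$ has size $\ell=dk$ and rank $k$. Put $R=\Psi(k,\ell)/2$ and $\eta=10^{-6}$, and define

$$r=\min\Big\{\frac{kn}{R},\ \max\Big\{1,\frac{k\ell^2}{(\varepsilon R)^2}\Big\}\Big\},\quad\Delta=\frac{R}{4kn},\quad\Gamma=r\Delta,\quad N=\frac{\eta kn}{r\ell},\quad p=\frac1{20d}.$$

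Since $R<\Psi(k,\ell)$, we have $r\ge1$, and (4) gives $r>\bar r(R)$. Also $\Delta\le\Gamma\le\frac14$ and $N\le n/2$.

Arms outside $S$ always have weight 0. The means of the arms in $S$ are drawn independently:

- with probability $p$, uniformly from the *high range* $[\frac12,\frac12+\Delta]$;
- otherwise, uniformly from the *low range* $[\frac12-\Gamma,\frac12]$.

Given the means, all weights are independent Bernoulli variables. Let $\bar R$ be the regret averaged over this prior. We assume $\bar R\le\eta R/6400$ and derive a contradiction, which proves the theorem.

Let $N_e$ be the number of plays of $e$, and define the polynomial

$$f(\theta)=\frac1\ell\sum_{e\in S}\mathbb P\{N_e>N\mid\bar w(e)=\theta\}.$$

Write $F_\theta=\{e:\bar w(e)\ge\theta\}$. By (1), the regret of a basis $A$ is

$$\int_0^1\big(\mathrm{rk}(F_\theta)-|A\cap F_\theta|\big)\,d\theta, \tag{9}$$

and the integrand is nonnegative.

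**Step 1: $f$ is large somewhere in the high range.** Call $e$ *essential* if $\bar w(e)\ge\frac12+\frac\Delta2$ and the other arms with mean at least $\frac12$ do not span $e$. For $\theta\in(\frac12,\frac12+\frac\Delta2)$, all essential arms outside $A$ can be added to $A\cap F_\theta$ without losing independence. By (9), each unplayed essential arm costs at least $\Delta/2$ per round.

Let $f_+$ be the average of $f$ over $[\frac12+\frac\Delta2,\frac12+\Delta]$. This interval has prior mass $p/2$. By independence of the means and Lemma 3 with $q=p$, the expected number of essential arms with $N_e\le N$ is at least $\frac{\ell p}2(1-f_+-dp)$. Each is unplayed in at least $n/2$ rounds, so

$$\bar R\ge\frac\Delta2\cdot\frac n2\cdot\frac k{40}\,(0.95-f_+)=\frac R{640}(0.95-f_+).$$

Hence $f(\theta_+)\ge0.85$ for some $\theta_+$ in the high range.

**Step 2: $f$ is smaller somewhere in the low range.** Call $e\in S$ *useless* if $\bar w(e)\le\frac12-0.9\Gamma$ and the arms with mean at least $\frac12-0.8\Gamma$ span $e$. For $\theta$ strictly between these two values, useless arms lie in $\mathrm{span}(F_\theta)\setminus F_\theta$. By (9), each play of a useless arm costs at least $\Gamma/10$.

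Let $f_-$ be the average of $f$ over $[\frac12-\Gamma,\frac12-0.9\Gamma]$. This interval has prior mass $(1-p)/10\ge1/16$. Apply Lemma 3 with $q=p+0.8(1-p)$, for which $1/(dq)\le0.625$. If $f_->0.625$, the expected number of useless arms with $N_e>N$ is at least $\frac\ell{16}(f_--0.625)$. Thus

$$\bar R\ge\frac\Gamma{10}\cdot N\cdot\frac\ell{16}\,(f_--0.625)=\frac{\eta R}{640}(f_--0.625).$$

Hence $f(\theta_-)\le0.725$ for some $\theta_-$ in the low range.

**Step 3: $f$ cannot rise this much.** We apply Lemma 4 to each range. In the high range $\lambda=k/20$, and

$$\Delta^2N=\frac\eta{16r}\cdot\frac{R^2}{k\ell n},\qquad\Delta\varepsilon N=\frac\eta{4r}\cdot\frac{\varepsilon R}{\ell},\qquad\frac{\Delta^2\varepsilon^2nN}{\lambda}=\frac{5\eta}{4r}\cdot\frac{\varepsilon^2R^2}{k^2\ell}.$$

Since $\bar r(R)<r$, it follows that

$$\Delta\min\big\{\sqrt N,\ \varepsilon N,\ \varepsilon\sqrt{nN/\lambda}\big\}\le2\sqrt\eta. \tag{10}$$

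In the low range $\lambda\ge\ell/2\ge k/20$. If $r=1$, then $\Gamma=\Delta$ and (10) applies again. If $r>1$, then $r\le k\ell^2/(\varepsilon R)^2$, and

$$\frac{\Gamma^2\varepsilon^2nN}{\lambda}\le\frac\eta8\cdot\frac{r\varepsilon^2R^2}{k\ell^2}\le\eta .$$

In both cases (10) holds for the low range with $\Gamma$ in place of $\Delta$. Lemma 4, applied to $[\theta_-,\frac12]$ and $[\frac12,\theta_+]$, now gives

$$f(\theta_+)-f(\theta_-)\le32\sqrt\eta+8(\Delta+\Gamma)\delta n\le0.032+0.04<0.125 .$$

This contradicts Steps 1 and 2. □

**Lemma 3.** Let $Y$ contain each arm of $S$ independently with probability $q>0$, and let

$$\sigma=\frac1\ell\sum_{e\in S}\mathbb P\{e\in\mathrm{span}(Y\setminus\{e\})\}.$$

Then $1-1/(dq)\le\sigma\le dq$.

*Proof.* The set $S$ is a union of $d$ independent sets, so $|S\cap\mathrm{span}(Y)|\le d|Y|$. Taking expectations gives the upper bound. For the lower bound, the arms $e\in Y$ with $e\notin\mathrm{span}(Y\setminus\{e\})$ form an independent set. Its expected size is $q\ell(1-\sigma)$, which is therefore at most $k=\ell/d$. □

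**Lemma 4.** Let $J$ be the high or the low range, with length $|J|$. Let $\lambda$ be the expected number of arms whose mean lies in $J$. For $a\le b$ in $J$,

$$f(b)-f(a)\le8|J|\Big(\min\big\{\sqrt N,\ \varepsilon N,\ \varepsilon\sqrt{nN/\lambda}\big\}+\delta n\Big).$$

*Proof.* For fixed means $\bar w$, let $G=\{e\in S:\bar w(e)\in[a,b]\}$ and $Z_e=\mathbb 1\{N_e>N\}$, and define

$$V(\bar w)=\sum_{e\in G}\frac{\partial}{\partial\bar w(e)}\mathbb E_{\bar w}[Z_e].$$

The prior has constant density $\lambda/(\ell|J|)$ on $J$. Integrating each term over its own coordinate gives

$$\mathbb E[V(\bar w)]=\frac\lambda{|J|}\big(f(b)-f(a)\big). \tag{11}$$

We now bound $V(\bar w)$ for fixed $\bar w$. The scores

$$\xi_{t,e}=\frac{w_t(e)-\bar w(e)}{\bar w(e)(1-\bar w(e))},\qquad e\in S,$$

are independent, have mean zero and satisfy $|\xi_{t,e}|\le4$. Differentiating the Bernoulli likelihood shows that the term of $e$ in $V(\bar w)$ equals $\sum_t\mathbb E[Z_e\xi_{t,e}]$.

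Let $\chi_{t,e}$ indicate that round $t$ is one of the first $\lfloor N\rfloor$ rounds in which $e$ is played. Fix the learner's coins and all weights except $w_t(e)$. This determines $\chi_{t,e}$. If $\chi_{t,e}=0$, it also determines $Z_e$, because either $w_t(e)$ is unobserved or $e$ has already been played more than $N$ times by round $t$. Consequently,

$$V(\bar w)=\sum_{t=1}^n\mathbb E[Y_t],\qquad Y_t=\sum_{e\in G}Z_e\chi_{t,e}\xi_{t,e}.$$

*A bound without privacy.* The sum $\sum_t\chi_{t,e}\xi_{t,e}$ is a martingale with second moment at most $16N$. By the Cauchy–Schwarz inequality,

$$V(\bar w)\le4|G|\sqrt N. \tag{12}$$

*A bound from privacy.* Fix $t$, replace $w_t$ by an independent copy, and rerun the algorithm. Define $Y_t'$ like $Y_t$, taking $Z_e$ and $\chi_{t,e}$ from the new action sequence but keeping the original scores $\xi_{t,e}$. The new action sequence is independent of these scores and has the same law as the original one. With $u_t=\sum_{e\in G}\chi_{t,e}$, we get

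$$\mathbb E[Y_t']=0,\qquad\mathbb E|Y_t'|\le4\,\mathbb E\sqrt{u_t}.$$

Conditionally on the two neighbouring inputs, $Y_t$ and $Y_t'$ are the same function of the respective action sequences, and this function is bounded by $4|G|$. Apply Definition 1 to its positive and negative parts, and average over the inputs. This gives

$$\begin{aligned}\mathbb E[Y_t]&\le\exp(\varepsilon)\,\mathbb E[(Y_t')^+]-\exp(-\varepsilon)\,\mathbb E[(Y_t')^-]+8|G|\delta\\&=\sinh(\varepsilon)\,\mathbb E|Y_t'|+8|G|\delta\ \le\ 8\varepsilon\,\mathbb E\sqrt{u_t}+8|G|\delta .\end{aligned}$$

The $u_t$ are nonnegative integers with $\sum_tu_t\le|G|N$. Hence $\sum_t\sqrt{u_t}\le\min\{|G|N,\sqrt{n|G|N}\}$, and

$$V(\bar w)\le8\varepsilon\min\big\{|G|N,\sqrt{n|G|N}\big\}+8\delta n|G|. \tag{13}$$

Average (12) and (13) over the prior, using $\mathbb E|G|\le\lambda$ and Jensen's inequality. Substituting the results into (11) proves the lemma. □
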